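\documentclass[aip,reprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\spec}{spec}

\begin{document}
\title{Phase and gain stability of adaptive networks: a direct proof and a borderline correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kastendiek, Niehues, Delabays, Gross and Hellmann gave a stability criterion for linear networks with stable nodes and semi-stable edges. It asks for local phase bounds below a cut-off frequency and for a gain bound above it. Their proof is a reduction to a general mixed gain-phase theorem. We give a short direct proof that rests on the argument principle and on the leading terms of eigenvalue expansions.

Under the original hypotheses, we show that the closed loop has no poles in the closed right half-plane, except possibly simple poles at nonzero imaginary edge poles where the phase margin vanishes. A two-node example shows that such poles can occur, so the original statement needs this exception. The exception is absent if the edges have no imaginary pole other than the origin, or if the phase sums have a uniform margin.
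\end{abstract}

\maketitle

\textbf{Near a steady state, an adaptive network is a feedback loop between its nodes and its edges. Its stability can be tested by comparing the phases and gains of these components. The hard part in justifying such a test is that edges may integrate or resonate, so that their response is infinite at some frequencies. This paper handles those frequencies by comparing each eigenvalue of the network with the response of a single edge. The comparison also exposes one borderline situation in which the test misses an undamped oscillation.}

\section{Introduction}

The main result of Kastendiek \emph{et al.}\cite{source} (their Proposition~5) is a local stability criterion for heterogeneous adaptive networks. It builds on the phases of matrices and transfer operators.\cite{wang2020,chen2024} Related local criteria are known for synchronization\cite{wang2024} and for power grids.\cite{huang}

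The existing proof has two layers. First, a constant rank lemma and four lemmas from a companion paper\cite{companion} show that the assembled network fits the mixed gain-phase theorem of Zhao, Chen and Qiu.\cite{zhao} The proof of that theorem then argues that imaginary poles are simple, extends the phase bounds to detours around them, constructs a multiplier along the resulting contour, and invokes two further stability results for quadratic constraints.

Nyquist and homotopy arguments give shorter proofs of mixed criteria for stable components,\cite{griggs,woolcock} but Kuramoto-type models have a pole at the origin. The cyclic small phase theorem\cite{cyclic} admits imaginary poles, but assumes invertible leading coefficients, which excludes Laplacian coupling. A recent sequel\cite{sequel} to Ref.~\onlinecite{source} refers back to the earlier papers for these poles.

Here we prove the criterion without any small phase theorem, multiplier or rank condition, and without extending the phase bounds off the imaginary axis. Several ingredients are borrowed. Switching on the loop gradually is a standard device.\cite{iqc} Vorobev \emph{et al.}\cite{vorobev} combine a homotopy with the additivity of the nodal admittance matrix, which corresponds to our $\bm H^{-1}+\bm G$. Zhao \emph{et al.}\cite{zhao} use the rotated Hermitian part of this matrix, as we do in Step~4. Treating eigenvalues as algebraic functions of frequency goes back to the generalized Nyquist criterion.\cite{macfarlane} What we add is a one-sided estimate at the imaginary poles (Step~3).

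The criterion cannot be proved verbatim. Its phase inequalities are imposed only away from the poles, and if they degenerate at a nonzero pole frequency, the closed loop can have a pole there. We add no hypothesis, and prove that this is the only way in which the conclusion can fail.

Section~\ref{sec:sketch} explains the idea and Section~\ref{sec:control} fixes the definitions. Section~\ref{sec:main} contains the result and its proof. Section~\ref{sec:examples} gives applications and the counterexample. Matrices and vectors are set in bold, and $\overline\sigma$ is the spectral norm.

\section{Counting turns: High-level sketch}
\label{sec:sketch}

Take scalar node responses $T_n$ and edge responses $T_l$, coupled by an incidence matrix $\bm B$. The closed loop is governed by a matrix $\bm F$ with quadratic form
\begin{align*}
\bm x^\dagger\bm F\bm x=\sum_n T_n^{-1}|x_n|^2+\sum_l T_l\,|(\bm B^\dagger\bm x)_l|^2 .
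\end{align*}
The phase conditions put all these terms into one sector of opening less than $\pi$. The eigenvalues of $\bm F$ lie in the same sector. Together with the gain condition, this confines any net winding of the Nyquist curve to the imaginary poles of the edges.

Across such a pole, the argument of an eigenvalue of order $\nu$ jumps by $\nu\pi$ plus a whole number of extra turns. The extra turns add up to the number of unstable roots. But an eigenvalue cannot gain a turn, because it must stay within $\pi$ of an edge with the strongest pole, and that edge gains none.

\section{Control theory}
\label{sec:control}

We use the conventions of Refs.~\onlinecite{source,zhao}.

\paragraph{Phases of a matrix:}
A square matrix $\bm M$ is \emph{semi-sectorial} if all values $\bm x^\dagger\bm M\bm x$ lie in a closed half-plane bounded by a line through $0$. It is \emph{sectorial} if, in addition, they are nonzero for $\bm x\neq0$. The shortest closed interval that contains an argument of every nonzero value is written
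\begin{align*}
\Phi(\bm M)=[\underline\phi(\bm M),\overline\phi(\bm M)] .
\end{align*}
Its length is at most $\pi$, and less than $\pi$ in the sectorial case. Its midpoint is the phase center $\gamma(\bm M)$. A zero matrix has no phases and is left out of all phase conditions.

\paragraph{Phases of a system:}
A proper real-rational matrix $\bm T(s)$ is \emph{stable} if it has no poles in $\Re s\geq0$, and \emph{semi-stable} if it has none in $\Re s>0$. It is \emph{frequency-wise semi-sectorial} over $(-\omega_c,\omega_c)$ if it is semi-sectorial on the segment $i(-\omega_c,\omega_c)$ away from its poles, and on all sufficiently small right half-circles around its poles and zeros on that segment. (The usual definition also requires constant rank, which we do not need.)

Multiples of $2\pi$ are fixed as follows. The center $\gamma$ is continuous along the segment indented by these half-circles, and vanishes where this path meets the real axis. The phases are odd: $\Phi(\bm T(-i\omega))=-\Phi(\bm T(i\omega))$. At a zero on the axis, any fixed choice of branch will do.

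If $\bm T$ is stable and sectorial on the whole segment, it is \emph{frequency-wise sectorial} over $(-\omega_c,\omega_c)$. Then $\bm T(i\omega)$ is invertible there, and $\Phi(\bm T(i\omega))$ is continuous in $\omega$.

\paragraph{Feedback stability:}
The loop of $\bm G$ and $\bm H$ is stable if
\begin{align}\label{eq:gang}
\bm G\#\bm H=\begin{bmatrix}\bm I\\ \bm G\end{bmatrix}(\bm I+\bm H\bm G)^{-1}\begin{bmatrix}\bm I&\bm H\end{bmatrix}
\end{align}
is proper and has no poles in $\Re s\geq0$. By the order of a pole of a matrix we mean the largest order among its entries.

\paragraph{Eigenvalues near a pole:}
Besides the argument principle, we use the leading term of the classical Puiseux expansion (Ref.~\onlinecite{kato}, Ch.~II, \S1). Let $\bm F$ be a square matrix that is meromorphic at $z=0$, with $\det\bm F\not\equiv0$. For small $z\neq0$ with $\Re z\geq0$, its eigenvalues can be listed, with multiplicity, as continuous functions
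\begin{align}\label{eq:puiseux}
\lambda_j=c_jz^{\nu_j}(1+o(1)),\qquad c_j\neq0,\quad\nu_j\in\mathbb Q .
\end{align}

\section{Stability of adaptive networks}
\label{sec:main}

\subsection{A common sector for nodes and edges}

The index $n$ always denotes a node and $l$ an edge. The linearized network is the loop of
\begin{align}\label{eq:blocks}
\bm H=\bigoplus_n\bm T_n,\qquad \bm G=\bm B\Big(\bigoplus_l\bm T_l\Big)\bm B^\dagger ,
\end{align}
where $\bm B$ is any constant matrix of suitable size. Fix $\omega_c\in(0,\infty)$. Throughout this section we assume:
\begin{itemize}
\item[(N)] Each $\bm T_n$ is stable, and frequency-wise sectorial over $(-\omega_c,\omega_c)$.
\item[(E)] Each $\bm T_l$ is semi-stable, and frequency-wise semi-sectorial over $(-\omega_c,\omega_c)$. The imaginary poles of the $\bm T_l$ form a set $i\Omega$ with $\Omega\subset(-\omega_c,\omega_c)$.
\end{itemize}
Write $\overline\phi_n=\overline\phi(\bm T_n(i\omega))$, and so on. The four phase conditions of Ref.~\onlinecite{source} are
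\begin{align}
\max_n\overline\phi_n-\min_n\underline\phi_n&<\pi,\label{eq:p1}\\
\max_l\overline\phi_l-\min_l\underline\phi_l&<\pi,\label{eq:p2}\\
\max_{n,l}\,(\overline\phi_n+\overline\phi_l)&<\pi,\label{eq:p3}\\
\min_{n,l}\,(\underline\phi_n+\underline\phi_l)&>-\pi.\label{eq:p4}
\end{align}
Let $S(\omega)$ be the smallest interval containing all edge intervals $\Phi(\bm T_l(i\omega))$ and all reflected node intervals $-\Phi(\bm T_n(i\omega))$. Each endpoint of $S(\omega)$ comes from a node or from an edge. Hence the four conditions say exactly that \emph{$S(\omega)$ is shorter than $\pi$}. In that case the sector
\begin{align*}
C(\omega)=\{re^{i\alpha}\mid r>0,\ \alpha\in S(\omega)\}
\end{align*}
is closed under addition and omits $0$.

For $\zeta\in C(\omega)$, we write $\Arg\zeta$ for its argument in $S(\omega)$. For any fixed node $n$, this is the unique argument at distance less than $\pi$ from $-\gamma(\bm T_n(i\omega))$. So $\Arg\zeta$ is jointly continuous in $\omega$ and $\zeta$.

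\begin{lem}\label{lem:sector}
Let \eqref{eq:p1}--\eqref{eq:p4} hold at some $\omega\in(-\omega_c,\omega_c)\setminus\Omega$. Then at $s=i\omega$, for all $t\geq0$ and $\bm x\neq0$,
\begin{align*}
\bm x^\dagger\bm G\bm x\in C(\omega)\cup\{0\},\qquad
\bm x^\dagger(\bm H^{-1}+t\bm G)\bm x\in C(\omega).
\end{align*}
In particular, the eigenvalues of $\bm H^{-1}+t\bm G$ lie in $C(\omega)$.
\end{lem}

\begin{proof}
With $\bm y=\bm H^{-1}\bm x$ and $\bm v=\bm B^\dagger\bm x$,
\begin{align*}
\bm x^\dagger\bm H^{-1}\bm x=\sum_n\overline{\bm y_n^\dagger\bm T_n\bm y_n},\qquad
\bm x^\dagger\bm G\bm x=\sum_l\bm v_l^\dagger\bm T_l\bm v_l .
\end{align*}
Every term lies in $C(\omega)\cup\{0\}$, and at least one node term is nonzero.
\end{proof}

\subsection{The mixed gain-phase criterion}

Call $\omega_0\in\Omega$ \emph{critical} if both of the following hold:
\begin{itemize}
\item As $\omega\to\omega_0$ from either side, $S(\omega)$ tends to one and the same interval $[\beta,\beta+\pi]$.
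\item An endpoint of this interval lies in $-\Phi(\bm T_n(i\omega_0))$ for some node $n$.
\end{itemize}

\begin{pro}[Mixed gain-phase criterion for networks]\label{pro:main}
Let the network \eqref{eq:blocks} satisfy (N) and (E). Suppose that\\
i) the phase conditions \eqref{eq:p1}--\eqref{eq:p4} hold for each $\omega\in[0,\omega_c)\setminus\Omega$, and\\
ii) for each $\omega\in[\omega_c,\infty]$,
\begin{align}\label{eq:gain}
\overline\sigma(\bm B)^2\max_{n,l}\overline\sigma(\bm T_n(i\omega))\,\overline\sigma(\bm T_l(i\omega))<1 .
\end{align}
Then $\bm G\#\bm H$ is proper, and its only possible poles in $\Re s\geq0$ are simple poles at points $i\omega_0$ with $\omega_0$ critical. In particular, the loop is stable if no frequency is critical.

The frequency $0$ is never critical. Neither is any $\omega_0$ near which \eqref{eq:p3} and \eqref{eq:p4} hold with a margin independent of $\omega$.
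\end{pro}

\textit{Remark:} These are the hypotheses of Proposition~5 of Ref.~\onlinecite{source}, with the rank conditions dropped and the sector conditions on the nodes imposed only below the cut-off. That proposition asserts stability at critical frequencies too, which Section~\ref{sec:counter} disproves. Its proof passes from \eqref{eq:p3} and \eqref{eq:p4} to strict bounds on the supremum and infimum over $\omega$, and so tacitly uses a uniform margin.

\begin{proof}
By symmetry, the hypotheses also hold at negative frequencies. Put
\begin{align*}
\bm F=\bm H^{-1}+\bm G,\qquad D_t=\det(\bm I+t\bm H\bm G).
\end{align*}

\emph{Step 1: Switching on the coupling.}
We have $D_t(i\omega)\neq0$ for all $t\in[0,1]$ and $\omega\in[-\infty,\infty]\setminus\Omega$. For $|\omega|<\omega_c$ this follows from Lemma~\ref{lem:sector}. For $|\omega|\geq\omega_c$, \eqref{eq:gain} gives $\overline\sigma(\bm H\bm G)<1$. In particular, $\bm G\#\bm H$ is proper and has no imaginary poles outside $i\Omega$.

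Consequently
\begin{align*}
\Psi(\omega)=\Im\int_0^1\frac{\partial_tD_t(i\omega)}{D_t(i\omega)}\,dt
\end{align*}
is a continuous argument of $D_1(i\omega)$ on $[-\infty,\infty]\setminus\Omega$, and $\Psi(-\infty)=\Psi(\infty)$. For $|\omega|<\omega_c$, the sum of $\Arg$ over the eigenvalues of $\bm H^{-1}+t\bm G$ is an argument of $D_t/\det\bm H$ that is continuous in $t$. Thus, counting multiplicities,
\begin{align}\label{eq:psi}
\Psi=\sum_{\lambda\in\spec\bm F}\Arg\lambda-\sum_{\mu\in\spec\bm H^{-1}}\Arg\mu .
\end{align}
The second sum extends continuously across $\Omega$. Indeed, the eigenvalues of each $\bm T_n^{-1}$ are continuous and nonzero there, and their arguments are taken within $\pi/2$ of the continuous function $-\gamma(\bm T_n(i\omega))$.

\emph{Step 2: Counting unstable roots.}
Let $\omega_0\in\Omega$ and $z=s-i\omega_0$. Consider a continuous function $f=cz^\nu(1+o(1))$, $c\neq0$, with $f(i\omega)\in C(\omega)$ for $\omega\neq\omega_0$ near $\omega_0$. Then $\Arg f(i\omega)$ is continuous on each side of $\omega_0$ and converges modulo $2\pi$ to $\arg c\pm\nu\pi/2$. So it has one-sided limits. Its jump $J(f)$, the right limit minus the left limit, satisfies
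\begin{align}\label{eq:integer}
J(f)-\nu\pi\in2\pi\mathbb Z .
\end{align}
By Lemma~\ref{lem:sector}, this applies to the eigenvalues \eqref{eq:puiseux} of $\bm F$. By \eqref{eq:psi}, $\Psi$ jumps by $\sum_jJ(\lambda_j)$ at $\omega_0$. Since $\bm H(i\omega_0)$ is invertible, $\ord_{i\omega_0}D_1=\sum_j\nu_j$.

The rational function $D_1$ has no poles in $\Re s>0$, and is finite and nonzero at infinity. Let $Z$ be its number of zeros in $\Re s>0$. Go up the imaginary axis, passing to the right of $i\Omega$ on small half-circles. By the argument principle, the argument of $D_1$ changes by $-2\pi Z$. As the radii tend to zero, the straight pieces contribute minus the sum of the jumps of $\Psi$, and the half-circle at $i\omega_0$ contributes $\pi\ord_{i\omega_0}D_1$. Therefore
\begin{align}\label{eq:count}
2\pi Z=\sum_{\omega_0\in\Omega}\sum_j\big(J(\lambda_j)-\nu_j\pi\big).
\end{align}

\emph{Step 3: No eigenvalue gains a turn.}
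Fix $\omega_0\in\Omega$. Let $k\geq1$ be the highest pole order among the edges at $i\omega_0$, and put $\bm R_l=\lim_{z\to0}z^k\bm T_l$. Then
\begin{align}\label{eq:lead}
z^k\bm F\to\bm B\Big(\bigoplus_l\bm R_l\Big)\bm B^\dagger .
\end{align}
For a constant vector $\bm v$, call $f=\bm v^\dagger\bm T_l\bm v$ a \emph{leading form} if $\bm v^\dagger\bm R_l\bm v\neq0$. Leading forms exist, since a nonzero complex matrix has a nonzero quadratic form.

On a small half-circle around $i\omega_0$, a leading form is nonzero. Its argument in $\Phi(\bm T_l(s))$ stays within $\pi/2$ of the continuous phase center, so it is continuous. At both ends it equals $\Arg f$. As $f$ has a pole of order $k$, we obtain
\begin{align}\label{eq:edge}
J(f)=-k\pi .
\end{align}

Now let $\lambda=cz^\nu(1+o(1))$ be an eigenvalue of $\bm F$. By \eqref{eq:lead}, $\nu\geq-k$. On the axis, $\Arg\lambda$ and $\Arg f$ both lie in $S(\omega)$, so they differ by less than $\pi$. Hence
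\begin{align}\label{eq:bound}
J(\lambda)\leq J(f)+2\pi=(2-k)\pi .
\end{align}
If $\nu>-k$, this gives $J(\lambda)-\nu\pi<2\pi$, and so $J(\lambda)\leq\nu\pi$ by \eqref{eq:integer}.

If $\nu=-k$, then $c$ is an eigenvalue of the limit in \eqref{eq:lead}. With a unit eigenvector $\bm x$ and $\bm v=\bm B^\dagger\bm x$, we have $c=\sum_l\bm v_l^\dagger\bm R_l\bm v_l$. Choose $l$ with $\Re(\bm v_l^\dagger\bm R_l\bm v_l/c)>0$, and take the leading form $f=\bm v_l^\dagger\bm T_l\bm v_l$. Then $f/\lambda$ tends to a number with positive real part. Its principal argument, which is $\Arg f-\Arg\lambda$, therefore has no jump. So $J(\lambda)=J(f)=\nu\pi$.

No term in \eqref{eq:count} is positive, while $Z\geq0$. We conclude that
\begin{align}\label{eq:equal}
Z=0\quad\text{and}\quad J(\lambda_j)=\nu_j\pi\ \text{ for all $\omega_0$ and $j$.}
\end{align}
By \eqref{eq:gang}, $\bm G\#\bm H$ has no poles in $\Re s>0$.

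\emph{Step 4: Poles in $i\Omega$.}
Suppose that $\bm G\#\bm H$ has a pole of order $m\geq1$ at $i\omega_0\in i\Omega$. Then so does $\bm F^{-1}$, because
\begin{align*}
\bm G\#\bm H=\begin{bmatrix}\bm F^{-1}\\ \bm I-\bm H^{-1}\bm F^{-1}\end{bmatrix}\begin{bmatrix}\bm H^{-1}&\bm I\end{bmatrix}.
\end{align*}
On the nearby axis, $\bm F$ is sectorial by Lemma~\ref{lem:sector}, and hence so is $\bm F^{-1}$. By Lemma~\ref{lem:norm} in the appendix, $\overline\sigma(\bm F^{-1})$ is at most a constant times $\max_j|\lambda_j|^{-1}$. So some eigenvalue $\lambda$ has order $\nu\geq m$. But \eqref{eq:bound} and \eqref{eq:equal} give $\nu\leq2-k$. Therefore $\nu=m=k=1$, and the pole is simple.

Thus $\Arg\lambda$ jumps from some $\beta$ to $\beta+\pi$. The argument of a leading form drops by $\pi$ and stays within $\pi$ of $\Arg\lambda$, so it jumps from $\beta+\pi$ to $\beta$. The interval $S(\omega)$ contains both arguments and is shorter than $\pi$. Hence it tends to $[\beta,\beta+\pi]$ from both sides.

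If $\omega_0$ were not critical, every $-\Phi(\bm T_n(i\omega_0))$ would lie in the open interval $(\beta,\beta+\pi)$. Let $\theta$ be the midpoint of $S(\omega)$. As $\omega\to\omega_0$, the Hermitian part of $e^{-i\theta}\bm H^{-1}$ would tend to a positive definite matrix. That of $e^{-i\theta}\bm G$ is positive semi-definite by Lemma~\ref{lem:sector}. We would get $|\bm x^\dagger\bm F\bm x|\geq\eta\,\bm x^\dagger\bm x$ with a fixed $\eta>0$, so $\bm F^{-1}(i\omega)$ would stay bounded. This contradicts the pole, so $\omega_0$ is critical.

\emph{The last two assertions.}
Since $S(-\omega)=-S(\omega)$, a critical limit interval at $0$ would be $[-\pi/2,\pi/2]$. But each $\bm T_n(0)$ is sectorial with center $0$, so its phases avoid $\pm\pi/2$.

At any critical frequency, \eqref{eq:edge} forces the argument of a leading form to jump from $\beta+\pi$ to $\beta$. So edge phases approach both endpoints, while reflected node phases approach at least one. Hence \eqref{eq:p3} or \eqref{eq:p4} has no uniform margin there.
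\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Kuramoto-type systems}

We take the transfer functions from Ref.~\onlinecite{source}. Let $\Delta_l$ be the steady phase difference along edge $l$. The Kuramoto model with inertia has
\begin{align*}
T_n=\frac1{m_ns+d_n},\qquad T_l=\frac{K_l\cos\Delta_l}{s}.
\end{align*}
If $m_n$, $d_n$ and $K_l\cos\Delta_l$ are positive, then $S(\omega)\subset[-\pi/2,\pi/2)$ for $\omega>0$.

The adaptive Kuramoto model has $T_n=1$ and
\begin{align*}
T_l=\frac1s\left(\frac{\cos^2\Delta_l}{c_l}-\frac{\sin^2\Delta_l}{s+c_l}\right).
\end{align*}
If $c_l>0$ and $|\Delta_l|<\pi/4$, the bracket has positive real part in $\Re s\geq0$. So $S(\omega)\subset(-\pi,0]$ for $\omega>0$.

In both cases $\Omega=\{0\}$, and \eqref{eq:gain} holds for large $\omega_c$. Under the stated conditions, both loops are therefore stable in the sense of \eqref{eq:gang}.

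\subsection{A double integrator}

Take one node and one edge, with $B=1$, $T_n=(1+2s)/(1+s)$ and $T_l=1/s^2$. For $\omega>0$, the phase sum is
\begin{align*}
-\pi+\arctan2\omega-\arctan\omega\in(-\pi,0),
\end{align*}
and \eqref{eq:gain} holds for large $\omega_c$. Proposition~\ref{pro:main} gives stability. The original hypotheses thus admit double poles and phase sums without a uniform margin, and the proof above covers both.

\subsection{Failure at a critical frequency}
\label{sec:counter}

Take two nodes and two edges, with $\bm B=\bm I$, $\bm H=h\bm I$ and $\bm G=\mathrm{diag}(g,h)$, where
\begin{align*}
g=1+\frac{s}{s^2+1},\qquad h=\frac{s^2+s+2}{2s^2+s+1}.
\end{align*}
Here $\Omega=\{\pm1\}$, and $\Re g\geq1$ on the closed right half-plane away from $\pm i$. The function $h$ is stable and has no zeros in that half-plane or at infinity. Moreover,
\begin{align*}
\Re h(i\omega)=\frac{2(1-\omega^2)^2}{(1-2\omega^2)^2+\omega^2}.
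\end{align*}
So for $\omega\neq\pm1$, all phases lie in $(-\pi/2,\pi/2)$, and \eqref{eq:p1}--\eqref{eq:p4} hold. The left side of \eqref{eq:gain} tends to $1/2$ as $\omega\to\infty$, so \eqref{eq:gain} holds for large $\omega_c$. All blocks are nonzero scalars on the indented axis. Hence every hypothesis of Proposition~5 of Ref.~\onlinecite{source} is met, including those we dropped.

However, $h(i)=-i$. The entry $1/(1+h^2)$ of $(\bm I+\bm H\bm G)^{-1}$ therefore has a pole at $s=i$, and the loop is not stable. The same example applies to Theorem~1 of Ref.~\onlinecite{zhao} as stated there.

\section{Discussion}

For stable edges, the proof reduces to Lemma~\ref{lem:sector} and the argument principle, since the sum in \eqref{eq:count} is empty. Imaginary poles add the comparison \eqref{eq:bound} between an eigenvalue and one edge. This comparison excludes roots in the open right half-plane, and its equality case locates the possible poles on the axis.

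Phases on the half-circles enter only in \eqref{eq:edge}, for one edge at a time. We never have to show that the assembled operator $\bm G$ is semi-sectorial there, or that its rank is constant. This is why the auxiliary lemmas of the original proof are not needed.

In applications, the correction matters only if an edge has an undamped resonance at a nonzero frequency and the phase margin closes at exactly that frequency. Under the hypotheses of Proposition~\ref{pro:main}, stability is then equivalent to $(\bm H^{-1}+\bm G)^{-1}$ having no pole at the finitely many critical points.

\appendix

\section{Spectral radius lemma}

We include the proof of the following elementary fact.

\begin{lem}\label{lem:norm}
A semi-sectorial $p\times p$ matrix $\bm A$ with spectral radius $\rho$ satisfies $\overline\sigma(\bm A)\leq2p\rho$.
\end{lem}

\begin{proof}
After multiplication by a unimodular scalar and a unitary change of basis, $\bm A$ is upper triangular and $\bm A+\bm A^\dagger$ is positive semi-definite. The diagonal entries of $\bm A$ have modulus at most $\rho$. For $j<k$, the principal $2\times2$ minors of $\bm A+\bm A^\dagger$ give $|A_{jk}|^2\leq4\,\Re A_{jj}\,\Re A_{kk}\leq4\rho^2$. So every entry has modulus at most $2\rho$, and the bound follows.
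\end{proof}

\end{document}
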